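\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\noindent\rule[0.5ex]{\columnwidth}{1pt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Parallel Complexity of Projection Methods\\ under an Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds of $p$ simultaneous projections are needed to reduce by a factor $\eps\le1/2$ the distance to the intersection of $m\ge2$ closed convex sets. The sets satisfy a global error bound with a known constant $r\ge100$, and the dimension is unrestricted. With $K=r\log_2(1/\eps)$, the answer has order $K+W/p$. For deterministic methods, $W=mK$. For randomized methods, and up to factors polylogarithmic in $mK$, we obtain $W=m+\min\{\sqrt m,r\}K$ for affine subspaces. If $\log_2(1/\eps)\le r^2$, we obtain $W=mK^{2/3}+\sqrt m\,K$ for convex sets whose intersection is an affine subspace, possibly a point, and the same formula within a further factor $\log^{1/3}(1/\eps)$ for arbitrary convex sets. The dependence $\log^{2/3}(1/\eps)$ improves on the bound given by restarting a method that is optimal at fixed accuracy. The lower bounds allow projections at arbitrary points.
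\end{abstract}

\section{Introduction}

We work in $\RR^n$ with the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and write $P_C$ for the projection onto a closed convex set $C$. Given closed convex sets $U_1,\dots,U_m$ with a common point, the Convex Feasibility Problem is to
\begin{equation}
\text{find a point of } S:=U_1\cap\dots\cap U_m. \tag{CFP}
\end{equation}
When the $U_i$ are affine subspaces, one usually wants the particular point $P_S(x_0)$. This is the Linear Best Approximation Problem (LBAP).

The Circumcentered-Reflection Method \cite{crm} visits the sets one after another. Barros, Behling, Guigues and Santos \cite{pcrm} introduced a variant, P-CRM, whose $m$ projections per iteration can be computed simultaneously. Their analysis rests on the error bound
\begin{equation}\label{EB}
\dist(x,S)\le r\,\gamma(x)\quad\text{for all }x\in\RR^n,\qquad \gamma(x):=\max_{i}\dist(x,U_i), \tag{EB}
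\end{equation}
which intersecting affine subspaces always satisfy for some $r$. It yields the contraction factor $\sqrt{1-1/r^2}$, hence $O(r^2\lceil m/p\rceil\log(1/\eps))$ rounds on $p$ processors. Related work includes an extension to convex sets \cite{3pm}, Chebyshev acceleration for two subspaces \cite{bc}, and projections onto random batches of sets \cite{nrp}. The authors of \cite{pcrm} expect further gains from machines with more cores. We determine how large such gains can be for any method.

\begin{definition}
A \emph{projection method} receives $m$, $r$, $\eps$ and $x_0\in\RR^n$. It accesses the sets only through batches of queries $(i,x)$, each answered by $P_{U_i}(x)$. A batch may depend on all earlier answers and, if the method is randomized, on random draws. The \emph{depth} and the \emph{work} are the largest numbers of batches and of queries, over all inputs and all $n$. The method \emph{solves} a class of problems if, for every $x_0$ and every member of the class satisfying \eqref{EB}, its output satisfies
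\[
\dist(\hat x,S)\le\eps\dist(x_0,S)
\]
with probability at least $2/3$. It is a \emph{span method} if its query points and output lie in the affine hull of $x_0$ and the earlier answers.
\end{definition}

Only projections are counted, and arithmetic is exact. Cimmino's method, Kaczmarz's method and P-CRM are span methods. A \emph{pass} is a batch with one query to each set. Throughout,
\[
m\ge2,\qquad r\ge100,\qquad 0<\eps\le\tfrac12,\qquad J:=\log_2(1/\eps),\qquad K:=rJ.
\]

\begin{theorem}\label{main}
For each row below and each integer $p\ge1$, let $\mathcal R$ be the least depth of a method of the given type that solves the given class with at most $p$ queries per batch. In rows (c)--(e), assume $J\le r^2$. Then, for an absolute constant $c>0$,
\[
c\,\Bigl(K+\frac Wp\Bigr)\le\mathcal R\le\Gamma\,\Bigl(K+\frac Wp\Bigr).
\]
\begin{center}\upshape\small
\begin{tabular}{lllll}
\toprule
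&Methods&Sets $U_i$&$W$&$\Gamma$\\
\midrule
(a)&deterministic&affine, or convex&$mK$&$O(1)$\\
(b)&randomized&affine&$m+\min\{\sqrt m,r\}K$&$\log^{O(1)}(mK)$\\
(c)&randomized&convex, with $S$ affine&$mK^{2/3}+\sqrt m\,K$&$\log^{O(1)}(mK)$\\
(d)&randomized&convex&$mK^{2/3}+\sqrt m\,K$&$J^{1/3}\log^{O(1)}(mK)$\\
(e)&randomized span&affine&$mK^{2/3}+\sqrt m\,K$&$\log^{O(1)}(mK)$\\
\bottomrule
\end{tabular}
\end{center}
For affine $U_i$, the methods attaining the upper bounds also solve LBAP: $P_S(\hat x)=P_S(x_0)$.
\end{theorem}

Thus, up to the factor $\Gamma$, the speedup is linear until $p=W/K$ and stops there. Row (c) includes all problems with a unique solution. Row (d) is tight up to logarithms of $m$ and $r$ whenever $\eps\ge(mr)^{-O(1)}$. Row (a) adapts standard arguments \cite{nest,tseng,ws} and serves as a baseline. The other rows rest on three contributions.

\medskip
\noindent\textbf{A reweighted method for convex sets.} The closest earlier result is due to Carmon, Jambulapati, Jin and Sidford \cite{ball}. They minimize a maximum of $m$ convex, $1$-Lipschitz, $O(1/\delta)$-smooth functions to accuracy $\delta$, from unit distance, with $m\delta^{-2/3}+\sqrt m\,\delta^{-1}$ first-order queries up to logarithms. They also show that this is nearly optimal. Applied to smoothed distance functions and restarted, their method has work $(mr^{2/3}+\sqrt m\,r)J$ up to logarithms. So the upper bound in row (d) is not new for $p=1$. Our method attains this work together with nearly optimal depth. More importantly, when $S$ is affine it lowers $mr^{2/3}J$ to $m(rJ)^{2/3}$, by carrying its weights from one level of accuracy to the next. It borrows the restriction to small balls from \cite{ball} and the negative momentum from Allen-Zhu \cite{kat}.

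\medskip
\noindent\textbf{A sketched method for affine subspaces.} In the setting of \cite{pcrm}, we replace $mK^{2/3}$ by $m$. A few projections of random points tell us, for the entire run, which subspaces are worth visiting. Sketches have been used before to select linear constraints \cite{en,game}. Here they give a polynomial separation from all span methods: for $r=\sqrt m$ and $\eps=1/2$, the work drops from $m^{4/3}$ to $m$, up to logarithms.

\medskip
\noindent\textbf{Lower bounds.} The hard functions of \cite{ws,ball} hide information in flat regions, which affine subspaces do not have. We use random subspaces instead, in the spirit of the matrix--vector lower bounds \cite{bhsw,dem,shamir}. For convex sets we use the idea of a chain with randomly hidden links \cite{ball}. We realize it by convex hulls of balls, which meet in one point, satisfy \eqref{EB}, and withstand projections from arbitrarily far away.

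\medskip
Section \ref{sec:det} treats deterministic methods. Sections \ref{sec:rspm} and \ref{sec:sspm} present and analyze the two randomized methods. Section \ref{sec:lower} proves the randomized lower bounds and Theorem \ref{main}.

\section{Deterministic methods}\label{sec:det}

The upper bound is Nesterov's accelerated scheme for a maximum of smooth functions \cite[Section 2.3]{nest}, written in the form of \cite{tseng}.

\begin{proposition}\label{detup}
A deterministic method solves all convex problems in $O(K)$ passes.
\end{proposition}

\begin{proof}
Each $f_i=\frac12\dist(\cdot,U_i)^2$ is convex, with $1$-Lipschitz gradient $\mathrm{Id}-P_{U_i}$. Let $F=\max_if_i$, $z_0=x_0$, $t_k=2/(k+2)$, and
\begin{gather*}
y_k=(1-t_k)x_k+t_kz_k,\qquad \ell_k(z)=\max_i\,\{f_i(y_k)+\ip{\nabla f_i(y_k)}{z-y_k}\},\\
z_{k+1}=\arg\min_z\,\{\ell_k(z)+\tfrac{t_k}2\|z-z_k\|^2\},\qquad x_{k+1}=(1-t_k)x_k+t_kz_{k+1}.
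\end{gather*}
Since $\ell_k\le F\le\ell_k+\frac12\|\cdot-y_k\|^2$, for $s=P_S(x_0)$ we have
\begin{align*}
F(x_{k+1})&\le(1-t_k)F(x_k)+t_k\bigl(\ell_k(z_{k+1})+\tfrac{t_k}2\|z_{k+1}-z_k\|^2\bigr)\\
&\le(1-t_k)F(x_k)+\tfrac{t_k^2}2\bigl(\|z_k-s\|^2-\|z_{k+1}-s\|^2\bigr).
\end{align*}
Dividing by $t_k^2$ and summing gives $\gamma(x_k)\le2\dist(x_0,S)/(k+1)$. By \eqref{EB}, $\lceil4r\rceil$ passes halve the distance to $S$. Repeat this $\lceil J\rceil$ times.
\end{proof}

For the lower bound we adapt the adversary of \cite{ws}, which places each new equation in the sets that have not been visited recently.

\begin{proposition}\label{detlow}
If $m\ge4$, every deterministic method that solves all affine problems has work greater than $\lfloor m/4\rfloor\lfloor K/32\rfloor$.
\end{proposition}

\begin{proof}
Suppose not. Let $N=\lfloor K/32\rfloor$, $q=1-4/r$ and $x_0=0$. Divide the queries into consecutive groups $0,\dots,N-1$ of size at most $\lfloor m/4\rfloor$, and let groups $N,\dots,2N-1$ be empty. For orthonormal vectors $v_j$ chosen below, equation $0$ is $\ip x{v_0}=1$, and equation $j\ge1$ is $\ip x{v_j-qv_{j-1}}=0$. Each $U_i$ is defined by the equations assigned to it.

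Answer group $j$ using the equations assigned so far. Then choose $v_j$ orthogonal to all previous query points, and also to $\hat x$ if $j\ge N$. Assign equation $j$ to every $U_i$ with $i\equiv j\pmod2$ that was not queried in group $j$. The equations of one set have orthogonal normals, and a query in group $j$ satisfies all equations after the $j$th. Hence all answers are correct for the final sets.

Each equation belongs to at least $m/6$ sets. If $e$ is the vector of residuals of the $2N$ equations at $x$, averaging over the sets gives $\gamma(x)^2\ge\|e\|^2/12$. Solving the bidiagonal system gives $\dist(x,S)\le\|e\|/(1-q)$. So \eqref{EB} holds. Finally, $S=\{x:\ip x{v_j}=q^j,\ j<2N\}$ and $q\ge4^{-4/r}$, whence
\[
\frac{\dist(\hat x,S)}{\dist(0,S)}\ge\frac{q^N}{\sqrt2}\ge2^{-J/4-1/2}>\eps. \qedhere
\]
\end{proof}

\section{R-SPM: a reweighted simultaneous projection method}\label{sec:rspm}

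\subsection{R-SPM method}

The method proceeds in \emph{stages}. A stage has a center $x$, a scale $\rho>0$, and \emph{shifts} $b_i\in\RR^n$, $c_i\ge0$. The shifts will store information from earlier stages and can be taken to be zero on a first reading. Put
\[
C_i=\frac{U_i-x}{\rho},\qquad \phi_i(\theta)=\frac1m\cosh\sqrt{c_i+\|\theta\|^2}.
\]
A \emph{state} is a triple $\sigma=(y,a,z)\in\RR^n\times[0,\infty)\times\RR^n$. Let $\theta_i(\sigma)$ be the element of least norm in $y+b_i-aC_i$, where $0C_i=\{0\}$, and define
\[
w_i(\sigma)=\phi_i(\theta_i(\sigma)),\qquad u_i(\sigma)=\nabla\phi_i(\theta_i(\sigma)).
\]
These quantities cost one projection onto $U_i$, and none if $a=0$. Let $\mathbb B$ be the closed unit ball. For an integer $\eta\ge1$, set
\[
h=\frac1{25},\qquad\beta=\frac1{2\eta},\qquad\omega_k=\frac14(1-\beta)^{-k},\qquad L=\ln(40m).
\]
For $0\le k\le\eta$ we have $(1-\beta)^k\ge\frac12$, so $\frac14\le\omega_k\le\frac12$.

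\medskip
\algrule

\noindent R-SPM (one stage)

\algrule
\begin{itemize}
\item[0.] Let $x$, $\rho$, the shifts, $\eta$ and $T\ge1$ be given. Set $\sigma=(y,a,z)=(0,0,0)$.
\item[1.] While $\max_i\dist(z,C_i)>1/\eta$, replace $z$ by its projection onto a farthest $C_i$.
\item[2.] Set $\sigma_0=\sigma$ and $k=0$. For all $i$, compute $u_i(\sigma_0)$ and $\pi_i=\min\{1,3\eta\,w_i(\sigma_0)\}$.
\item[3.] Set $(\bar y,\bar a,\bar z)=(1-\beta)\sigma_k+\beta\sigma_0$ and $\sigma'=(\bar y+h\bar z,\ \bar a+h,\ \bar z)$. Form a set $I$ by including each $i$ independently with probability $\pi_i$. Compute
\[
g=\sum_{i=1}^mu_i(\sigma_0)+\sum_{i\in I}\frac{u_i(\sigma')-u_i(\sigma_0)}{\pi_i},\qquad
\sigma_{k+1}=\sigma'-\bigl(P_{\mathbb B}(h^2g),\ 0,\ hg\bigr).
\]
\item[4.] Do $k\leftarrow k+1$. If $k<\eta$ and $\|z_k-z_0\|\le1/\eta$, go to Step 3.
\item[5.] Do $\sigma\leftarrow\omega_k\sigma_k+(1-\omega_k)\sigma_0$. If $a<T$, go to Step 1. Otherwise return $x^+=x+\rho y/a$.
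\end{itemize}
\algrule
\medskip

Here $z_k$ is the last component of $\sigma_k$. We call Step 3 an \emph{update}; it uses one batch of $|I|$ queries. An \emph{epoch} runs from Step 2 to Step 5. An \emph{interruption} is either a replacement of $z$ in Step 1 or an epoch that ends with $k<\eta$.

\subsection{Preliminary results}

We first record the smoothness properties of the functions $\phi_i$.

\begin{lemma}\label{phi}
Each $\phi=\phi_i$ is convex, $\nabla\phi(\theta)$ is a positive multiple of $\theta$, and $\|\nabla\phi\|\le\phi$. Moreover,
\begin{gather}
\phi(\theta+d)\le e^{\|d\|}\phi(\theta),\qquad
\phi(\theta+d)\le\phi(\theta)+\ip{\nabla\phi(\theta)}d+\tfrac12e^{\|d\|}\phi(\theta)\|d\|^2,\label{smooth}\\
\phi(\theta)\ge\phi(\theta')+\ip{\nabla\phi(\theta')}{\theta-\theta'}+\frac{\|\nabla\phi(\theta)-\nabla\phi(\theta')\|^2}{4(\phi(\theta)+\phi(\theta'))}.\label{coco}
\end{gather}
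\end{lemma}

\begin{proof}
The function $m\phi$ is the restriction of $\cosh\|\cdot\|$ to an affine hyperplane of $\RR^{n+1}$. At a point of norm $t$, the latter has gradient of norm $\sinh t$ and Hessian eigenvalues $\cosh t$ and $(\sinh t)/t$. So $\|\nabla\phi\|\le\phi$ and $0\preceq\nabla^2\phi\preceq\phi\,\mathrm{Id}$, which gives \eqref{smooth}.

For \eqref{coco}, put $\Delta=\nabla\phi(\theta)-\nabla\phi(\theta')$ and $M=\phi(\theta)+\phi(\theta')\ge\|\Delta\|$. Let $D\ge0$ be $\phi$ minus its linearization at $\theta'$. By \eqref{smooth},
\[
0\le D\Bigl(\theta-\frac\Delta{2M}\Bigr)\le D(\theta)-\frac{\|\Delta\|^2}{2M}+\frac{\sqrt e\,\|\Delta\|^2}{8M}\le D(\theta)-\frac{\|\Delta\|^2}{4M}.\qedhere
\]
\end{proof}

Let $s=(P_S(x)-x)/\rho$, which lies in every $C_i$, and consider the potential
\[
\Phi(\sigma)=\sum_{i=1}^mw_i(\sigma)+\frac12\|z-s\|^2.
\]
Since $aC_i+a'C_i=(a+a')C_i$ for $a,a'\ge0$, each $w_i$ is convex. The next lemma shows that an update needs only upper estimates of the weights $M_i:=w_i(\sigma')+w_i(\sigma_0)$.

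\begin{lemma}\label{update}
Consider an update with $\Phi(\sigma_k)\le80$, $\Phi(\sigma_0)\le80$, and any probabilities satisfying
\begin{equation}\label{prob}
\pi_i\ge\min\{1,\eta M_i\}.
\end{equation}
Then $\sum_iM_i\le215$ and $\EE\,\Phi(\sigma_{k+1})\le(1-\beta)\Phi(\sigma_k)+\beta\Phi(\sigma_0)$.
\end{lemma}

\begin{proof}
Write $\bar w=\sum_i\bigl((1-\beta)w_i(\sigma_k)+\beta w_i(\sigma_0)\bigr)$, $w'=\sum_iw_i(\sigma')$ and $G=\sum_iu_i(\sigma')=\EE g$. The vector
\[
\theta_i^*=(1-\beta)\theta_i(\sigma_k)+\beta\theta_i(\sigma_0)+h(\bar z-s)
\]
belongs to the convex set whose element of least norm is $\theta_i(\sigma')$. This has two consequences. First, $\|\bar z-s\|^2\le160$ and \eqref{smooth} give $\|G\|\le w'\le e^{h\sqrt{160}}\bar w\le135$, so $\sum_iM_i\le215$. Second, $\ip{u_i(\sigma')}{\theta_i^*-\theta_i(\sigma')}\ge0$. Expand this inner product, and apply convexity to the term with $\theta_i(\sigma_k)$ and \eqref{coco} to the term with $\theta_i(\sigma_0)$. Summing over $i$,
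\begin{equation}\label{e1}
w'\le\bar w+h\ip G{\bar z-s}-\frac\beta4\sum_i\frac{\|u_i(\sigma')-u_i(\sigma_0)\|^2}{M_i}\le\bar w+h\ip G{\bar z-s}-\frac V8.
\end{equation}
Here $V=\EE\|g-G\|^2=\sum_i(\pi_i^{-1}-1)\|u_i(\sigma')-u_i(\sigma_0)\|^2$, and the last step uses \eqref{prob}.

Let $d=P_{\mathbb B}(h^2g)$. Since $h^2G\in\mathbb B$, we have $\|d-h^2G\|\le h^2\|g-G\|$. Also $w_i(\sigma_{k+1})\le\phi_i(\theta_i(\sigma')-d)$ and $135e\le h^{-2}$. Thus \eqref{smooth} gives
\begin{equation}\label{e2}
\sum_iw_i(\sigma_{k+1})\le w'-\ip Gd+\frac{\|d\|^2}{2h^2}\le w'-\frac{h^2}2\|G\|^2+\frac{h^2}2\|g-G\|^2.
\end{equation}
Finally,
\begin{equation}\label{e3}
\tfrac12\EE\|z_{k+1}-s\|^2=\tfrac12\|\bar z-s\|^2-h\ip G{\bar z-s}+\tfrac{h^2}2(\|G\|^2+V).
\end{equation}
By \eqref{e1}--\eqref{e3}, $\EE\,\Phi(\sigma_{k+1})\le\bar w+\frac12\|\bar z-s\|^2+(h^2-\frac18)V$, and the claim follows.
\end{proof}

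To follow a whole stage, set $X=\Phi(\sigma)$ between epochs and $X=\omega_k\Phi(\sigma_k)+(1-\omega_k)\Phi(\sigma_0)$ within an epoch. Let $\nu$ count the interruptions so far.

\begin{lemma}\label{stage}
A stage of R-SPM has the following properties.
\begin{enumerate}
\item[(i)] Every update satisfies \eqref{prob}.
\item[(ii)] An epoch with $k$ updates increases $a$ by at least $k/200$. Hence the stage uses at most $200T+\eta$ updates and $O(1+T/\eta+\nu)$ passes.
\item[(iii)] Whenever $X\le20$, the next operation does not increase $X+\nu/(11\eta^2)$ in conditional expectation. If that operation is an update, then $\EE|I|\le120\eta$.
\item[(iv)] If the stage ends with $X\le20$, then $c_i+\|\theta_i(\sigma)\|^2\le L^2$ for all $i$. With zero shifts, this implies $\gamma(x^+)\le\rho L/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At an update, $\|\bar z-z_0\|\le1/\eta$, so $\dist(\bar z,C_i)\le2/\eta$. Replacing $s$ by $P_{C_i}(\bar z)$ in $\theta_i^*$ gives
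\[
\|\theta_i(\sigma')\|\le\max\{\|\theta_i(\sigma_k)\|,\|\theta_i(\sigma_0)\|\}+2h/\eta.
\]
If the epoch continues, then $\|\theta_i(\sigma_{k+1})\|-\|\theta_i(\sigma')\|\le h^2\|g\|=h\|z_{k+1}-\bar z\|\le2h/\eta$. So $\|\theta_i(\sigma')\|\le\|\theta_i(\sigma_0)\|+4h$ throughout the epoch, and $M_i\le(e^{4h}+1)w_i(\sigma_0)\le3w_i(\sigma_0)$.

(ii) The increase equals $\omega_kh\sum_{l<k}(1-\beta)^l\ge hk/8$.

(iii) A replacement in Step 1 lowers $\Phi$ by at least $1/(2\eta^2)$. Within an epoch, $X\le20$ gives $\Phi(\sigma_k)\le80$ and $\Phi(\sigma_0)\le40$. Thus $\sum_i\pi_i\le120\eta$, and the claim for an update follows from Lemma \ref{update} and $\omega_{k+1}(1-\beta)=\omega_k$. By convexity, Step 5 lowers $X$ by at least $\frac12\omega_k(1-\omega_k)\|z_k-z_0\|^2\ge\frac3{32}\|z_k-z_0\|^2$.

(iv) Use $w_i(\sigma)\le20$ and $\cosh t\ge e^t/2$. With zero shifts, $\dist(x^+,U_i)=\rho\|\theta_i(\sigma)\|/a$.
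\end{proof}

The last lemma is the source of the exponent $2/3$ on $J$. We apply \eqref{EB} to a random mixture of points that lie at very different distances from $S$, and so control all their errors together. The use of random signs is related to \cite{nrt}.

\begin{lemma}\label{super}
Assume \eqref{EB} and that $S$ is an affine subspace. For finitely many $j$, let $y_j\in\RR^n$, $\lambda_j>0$ and $\tau_{ij}\in\lambda_j(y_j-U_i)$. If
\[
\Bigl\|\sum_j\tau_{ij}\Bigr\|^2+\sum_j\|\tau_{ij}\|^2\le H\qquad\text{for every }i,
\]
then $\sum_j\lambda_j^2\dist(y_j,S)^2\le13\,r^2H\ln(2m)$.
\end{lemma}

\begin{proof}
Let $\xi_j$ be independent uniform signs, $\mu_j=(1+\xi_j)\lambda_j\ge0$ and $e_j=y_j-P_S(y_j)$. Apply \eqref{EB} at $\sum_j\mu_jy_j/\sum_j\mu_j$. Since $P_S$ is affine and each $U_i$ is convex,
\[
\Bigl\|\sum_j\mu_je_j\Bigr\|\le r\max_i\Bigl\|\sum_j(1+\xi_j)\tau_{ij}\Bigr\|\le r\sqrt H+r\max_i\Bigl\|\sum_j\xi_j\tau_{ij}\Bigr\|.
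\]
This also holds if all $\mu_j$ vanish. The second moment of the left side is at least $\sum_j\lambda_j^2\|e_j\|^2$. For $q\ge2$, the Khintchine--Kahane inequality \cite{dg} states that $(\EE\|\sum_j\xi_j\tau_{ij}\|^q)^{2/q}\le(q-1)\sum_j\|\tau_{ij}\|^2$. Taking $q=2\ln(2m)$, the second moment of the last maximum is at most $m^{2/q}qH\le2eH\ln(2m)$. It remains to note that $2+4e\ln(2m)\le13\ln(2m)$.
\end{proof}

\subsection{Convergence of R-SPM}

We now chain the stages. Let $J'=\lceil\log_2(r/\eps)\rceil$.

\begin{theorem}\label{convup}
R-SPM yields randomized span methods of depth $O(J'T)$ with the following work.
\begin{enumerate}
\item[(i)] For arbitrary convex sets: $O\bigl(J'(mT^{2/3}+\sqrt m\,T)\bigr)$, where $T=2rL$.
\item[(ii)] If $S$ is an affine subspace and $J\le r^2$: $O\bigl(m(J'T)^{2/3}+\sqrt m\,J'T\bigr)$, where $T=11rL^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
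(i) From $x\notin S$, run a stage with zero shifts, $\rho=r\gamma(x)$ and $\eta=\lfloor\min\{\sqrt m,T^{1/3}\}\rfloor$. Then $\|s\|\le1$, so $Z=X+\nu/(11\eta^2)$ is initially at most $3/2$. Stopped when it first exceeds $20$, $Z$ is a nonnegative supermartingale by Lemma \ref{stage}. By Ville's maximal inequality, it stays at most $20$ with probability at least $0.9$.

On this event $\gamma(x^+)\le\gamma(x)/2$ and $\nu\le220\eta^2$, so there are $O(T/\eta)$ passes. The updates before the stopping time use $O(\eta T)$ queries in expectation, and $\eta\le m/\eta$. By Markov's inequality, we may cut the stage off at depth $O(T)$ and work $O(mT/\eta)$ and still succeed with probability $0.8$. One pass checks whether $\gamma$ was halved; if not, we retry. With probability at least $2/3$, $4J'$ attempts give $J'$ successes, and then \eqref{EB} gives the required accuracy.

(ii) Assume $x_0\notin S$. Let $\eta=\lfloor\min\{\sqrt m,(J'T)^{1/3}\}\rfloor$ and $\rho_j=2^{-j}r\gamma(x_0)$. Stage $j=0,\dots,J'-1$ has center $x_j$ and scale $\rho_j$, and returns $x_{j+1}$. From its final state $\sigma=(y,a,z)$, one more pass gives
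\[
\tau_{ij}=\theta_i(\sigma)-b_i\in y-aC_i=\lambda_j(x_{j+1}-U_i),\qquad\lambda_j=a/\rho_j\ge T/\rho_j.
\]
The shifts of stage $j$ are
\[
b_i=\frac12\sum_{l<j}\tau_{il},\qquad c_i=\|b_i\|^2+\frac12\sum_{l<j}\|\tau_{il}\|^2.
\]
Put $H_{ij}=\|\sum_{l<j}\tau_{il}\|^2+\sum_{l<j}\|\tau_{il}\|^2$. Expanding the squares shows that $c_i+\|\theta_i(\sigma)\|^2$ equals $H_{ij}/2$ at the start of stage $j$ and $H_{i,j+1}/2$ at its end. Hence \emph{the weights $w_i$ do not change between stages}. Starting stage $j$ therefore raises $X$ by at most
\[
E_j=\frac{\dist(x_j,S)^2}{2\rho_j^2}.
\]

Let $\nu$ now count interruptions from the beginning of the run, and during stage $j$ put
\[
Z=X+\frac\nu{11\eta^2}+\Bigl(1-\sum_{l\le j}E_l\Bigr).
\]
Initially $Z=2$, and $Z$ does not increase between stages. We claim that the bracket stays nonnegative up to the first time that $Z$ exceeds $20$. This holds in stage $0$, as $E_0\le1/2$. Suppose it holds in stage $j$, and this stage ends with $Z\le20$. Then $X\le20$, so $H_{i,j+1}\le2L^2$ by Lemma \ref{stage}(iv). Lemma \ref{super} gives
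\begin{equation}\label{energy}
\sum_{l=1}^{j+1}E_l\le\frac2{T^2}\sum_{l=0}^j\lambda_l^2\dist(x_{l+1},S)^2\le\frac{52r^2L^3}{T^2}\le\frac12,
\end{equation}
which proves the claim.

The stopped process $Z$ is thus a nonnegative supermartingale, and with probability at least $0.9$ it stays at most $20$ during the entire run. In that case \eqref{energy} gives
\[
\dist(x_{J'},S)\le\rho_{J'}\le\eps\dist(x_0,S),
\]
and \emph{all stages together} have at most $220\eta^2$ interruptions. Since $J\le r^2$, we have $\eta\le T$. So there are $O(J'T)$ updates and $O(\eta^2+J'T/\eta)=O(J'T/\eta)$ passes. As in (i), cutting the run off at depth $O(J'T)$ and work $O(mJ'T/\eta)$ leaves a success probability of at least $0.8$.

In both parts, $y$, $z$, $b_i$ and $x-x_0$ are linear combinations of differences between answers and $x_0$. So these are span methods.
\end{proof}

\section{S-SPM: a sketched method for affine subspaces}\label{sec:sspm}

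\subsection{S-SPM method}

R-SPM interrupts its epochs only to keep \eqref{prob} valid. For affine subspaces the weights can be estimated without new projections. We first define an \emph{ideal stage}, which has free access to all distances $\dist(\cdot,U_i)$. It is a stage of R-SPM with zero shifts and
\[
T=6rL,\qquad\eta=\lceil\min\{\sqrt m,200T\}\rceil,
\]
modified in three ways.
\begin{itemize}
\item Step 1 and the test on $z_k$ in Step 4 are removed.
\item Each update uses $\pi_i=\min\{1,\eta M_i\}$ and $I=\{i:\zeta_i\le\pi_i\}$, with fresh independent $\zeta_i$ uniform on $[0,1]$.
\item The stage is abandoned, returning its center, as soon as $|I|>B$.
\end{itemize}
Here $B=\lceil1200\eta+\log_2(100N)\rceil$, and $N=O(TJ'\log J')$ bounds the total number of updates in the following scheme.

\medskip
\algrule

\noindent S-SPM

\algrule
\begin{itemize}
\item[0.] Let $x_0$ and affine subspaces $U_1,\dots,U_m$ be given. Draw $\kappa=O(L^2\log(mN))$ independent standard Gaussian vectors $g_l\in\RR^n$.
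\item[1.] Compute $a_i=P_{U_i}(x_0)$ and $g_{il}=g_l-P_{U_i}(x_0+g_l)+a_i$ for all $i,l$. If $\gamma(x_0)=0$, stop. Otherwise set $x=x_0$ and $\rho=r\gamma(x_0)$.
\item[2.] Using the $g_{il}$, simulate in parallel $O(\log J')$ independent ideal stages with center $x$ and scale $\rho$.
\item[3.] Replace $x$ by an output lying within $\rho/3$ of more than half of the outputs, if there is one. Do $\rho\leftarrow\rho/2$ and go to Step 2, stopping after $J'$ repetitions.
\end{itemize}
\algrule

\subsection{Convergence of S-SPM}

The simulation in Step 2 is described in the proof. With high probability it reproduces the ideal run exactly. Since that run does not depend on the $g_l$, one sketch suffices for all updates. We use the following fact \cite{ds}.
\begin{quote}
(G) For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix all lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.
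\end{quote}

\begin{theorem}\label{affup}
S-SPM solves all affine problems with depth $O(J'T)$ and work $O(m\kappa+NB)$.
\end{theorem}

\begin{proof}
\emph{The ideal run.} Each $u_i$ is normal to $U_i$, so all centers and outputs have the same projection $s^\star=P_S(x_0)$. Suppose $\|x-s^\star\|\le\rho$, as holds initially. The ideal probabilities satisfy \eqref{prob}. So the proof of Theorem \ref{convup}(i), with $\nu=0$, shows that $X\le20$ throughout a stage with probability at least $0.9$. While $X\le20$, Lemma \ref{update} gives $\EE|I|\le215\eta$, and Chernoff's bound gives $\Pr(|I|>B)\le2^{-B}\le1/(100N)$.

By Lemma \ref{stage}(iv) and \eqref{EB}, each output is therefore within $\rho/6$ of $s^\star$ with probability at least $0.8$. With $O(\log J')$ copies, a majority are that close except with probability $1/(10J')$. Step 3 then selects a point within $\rho/2$ of $s^\star$. Hence the ideal run succeeds with probability at least $0.9$.

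\emph{Estimating the probabilities.} Let $Q_i$ be the orthogonal projector onto the normal space of $U_i$. Then $g_{il}=Q_ig_l$. For any fixed $v$, the computable numbers
\[
\ip{g_{il}}{v-a_i}=\ip{g_l}{Q_i(v-a_i)},\qquad l=1,\dots,\kappa,
\]
are independent centered Gaussians of variance $\dist(v,U_i)^2$. At an update, $D_i=\|\theta_i(\sigma')\|$ is a known multiple of such a distance. Apply (G) with $d=1$ to the at most $mN$ distances of the ideal run. With probability at least $0.9$, suitably scaled root mean squares give estimates with
\[
D_i\le\bar D_i\le\Bigl(1+\frac1{\ln(2m)}\Bigr)D_i
\]
at all updates. Put $\bar\pi_i=\min\{1,\eta(m^{-1}\cosh\bar D_i+w_i(\sigma_0))\}$. If $D_i\ge\ln(2m)$, then $\pi_i=\bar\pi_i=1$. Otherwise $\bar D_i\le D_i+1$. In both cases $\pi_i\le\bar\pi_i\le3\pi_i$.

\emph{The simulation.} Form $\bar I=\{i:\zeta_i\le\bar\pi_i\}$, which contains $I$. If $|\bar I|\le12B$, query the sets in $\bar I$. This gives their exact $\pi_i$ and $u_i(\sigma')$, hence $I$ and $g$. If $|\bar I|>12B$, abandon the stage.

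This departs from the ideal run only if $|I|\le B$ while $I^+=\{i:\zeta_i\le3\pi_i\}$ has more than $12B$ elements. Given the ideal past and $I^+$, the elements of $I^+$ belong to $I$ independently, each with probability at least $1/3$. By Chernoff's bound, this event has probability at most $e^{-B}$ per update. The total failure probability is thus at most $0.1+0.1+0.01$.

\emph{Cost.} Step 1 uses $m(\kappa+1)$ queries, and each update uses at most $12B$. The first epoch of a stage has $\sigma_0=0$ and needs no pass. By Lemma \ref{stage}(ii), further epochs occur only if $\eta<200T$, in which case $\eta\ge\sqrt m$. Their passes then use $O(mT/\eta)=O(T\eta)$ queries per stage.
\end{proof}

\section{Lower bounds for randomized methods}\label{sec:lower}

In this section $n\to\infty$ while all other parameters, including the number of queries, stay fixed. We say that an event is \emph{likely} if its probability tends to $1$.

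\subsection{Affine subspaces}

Fix $\delta\in(0,1/4]$ and a unit vector $v_0$. Let $\alpha=\frac12-\delta$ and $d=\lfloor\alpha n\rfloor$. Choose independent $d$-dimensional linear subspaces $N_1,N_2$, with $N_2$ uniform and $N_1$ uniform among those containing $v_0$. With $Q_i=P_{N_i}$, define
\[
U_1=\{x:Q_1x=v_0\},\qquad U_2=\{x:Q_2x=0\}.
\]
The next lemma shows that this pair is regular, and yet no amount of parallelism solves it quickly.

\begin{lemma}\label{pair}
The following events are likely.
\begin{enumerate}
\item[(i)] $S\ne\emptyset$, and $\dist(x,S)^2\le4\delta^{-2}\bigl(\dist(x,U_1)^2+\dist(x,U_2)^2\bigr)$ for all $x$.
\item[(ii)] For any given method with at most $t$ batches of at most $p$ queries, $\dist(\hat x,S)\ge\frac12e^{-3\delta(2t+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Up to a common rotation, $N_1$ and $N_2$ are the ranges of independent $n\times d$ Gaussian matrices $G_1,G_2$. By (G), it is likely that $\|G_i\|\le2\sqrt n$ and that $G=[G_1\ G_2]$ has least singular value at least $\delta\sqrt n$. Then $N_1\cap N_2=\{0\}$, so $S\ne\emptyset$. For $e=x-P_S(x)\in N_1+N_2$ we get
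\[
\delta^2n\|e\|^2\le\|G^Te\|^2\le4n(\|Q_1e\|^2+\|Q_2e\|^2).
\]

(ii) \emph{Revealing the subspaces.} A query $y$ to $U_i$ amounts to learning $Q_iy$. Let $V_i$ be the span of the queries to $U_i$ and their images under $Q_i$, together with $v_0$ if $i=1$. This space is $Q_i$-invariant, and $Q_i$ is known on it. Given the history, the subspaces $N_i\cap V_i^\perp$ are independent and uniform in $V_i^\perp$, of dimension $\alpha n+O(1)$. Indeed, an orthogonal map fixing $V_i$ pointwise, applied to $N_i$, preserves both its law and the history.

A query $y\in V_i$ reveals nothing. Otherwise, let $y'$ be the normalized component of $y$ orthogonal to $V_i$. Then
\begin{equation}\label{lazy}
Q_iy'=cy'+\sqrt{c(1-c)}\,w,
\end{equation}
where $c=\|Q_iy'\|^2\to\alpha$ in probability and $w$ is uniform on the unit sphere of $(V_i+\RR y')^\perp$. Let $V$ be $V_1+V_2$, enlarged by the current query. Its dimension is bounded, so $P_Vw\to0$ in probability.

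\emph{A chain.} Apply \eqref{lazy} to the particular procedure that queries $v_{j-1}$ at $U_2$ for odd $j$ and at $U_1$ for even $j$, and names the resulting quantities $c_j=c$ and $v_j=w$. The $v_j$ are orthonormal. The plane $\spn(v_{j-1},v_j)$ is invariant under $Q_2$ for odd $j$ and under $Q_1$ for even $j$. Every $s\in S$ satisfies $\ip s{v_0}=1$ and $\ip s{v_j}=-\sqrt{c_j/(1-c_j)}\,\ip s{v_{j-1}}$. Since $\sqrt{\alpha/(1-\alpha)}>e^{-3\delta}$, it is likely that
\begin{equation}\label{tail}
|\ip s{v_{2t+1}}|\ge e^{-3\delta(2t+1)}\qquad\text{for all }s\in S.
\end{equation}

\emph{Progress along the chain.} Return to the given method. Adding zero queries, arrange its queries in $2t$ phases of length $p$, addressed to $U_2$ in odd phases and to $U_1$ in even phases. We claim that during phase $k$,
\[
P_Vv_j\to0\quad\text{in probability, for every fixed }j>k.
\]
This holds at the start, when $V=\RR v_0$. Two operations enlarge $V$.

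The first adjoins a query, which adds at most one unit vector $f\perp V$. The conditional law of $v_j$ is invariant under orthogonal maps fixing $V$ pointwise. So $\EE\ip f{v_j}^2=O(1/n)$.

The second adjoins the vector $w$ of \eqref{lazy}. For $j>k$, the vector $Q_iv_j$ is a combination of two chain vectors with indices greater than $k$. Since $y'\in V$,
\[
\sqrt{c(1-c)}\,\ip w{v_j}=\ip{y'}{Q_iv_j}-c\ip{y'}{v_j}\to0.
\]
As $P_Vw\to0$, the claim persists. Adjoining the output like a query, we conclude that $|\ip{\hat x}{v_{2t+1}}|\le o(1)\|\hat x\|$ in probability.

\emph{Size of the output.} Now query $\hat x$ at both sets. Each use of \eqref{lazy} adds the vector $\sqrt{1-c}\,y'-\sqrt c\,w$ to an orthonormal basis of $V_i\cap N_i^\perp$. It is likely that each such vector has distance at least $1/3$ from the current $V$. The union of the two bases then has Gram determinant, and hence least eigenvalue, bounded below independently of $n$. Apply this to the vectors $\hat x-Q_i\hat x\in V_i\cap N_i^\perp$, whose difference is $Q_2\hat x-Q_1\hat x$. We obtain $\|\hat x\|\le C(\|Q_1\hat x\|+\|Q_2\hat x\|)$ with $C$ independent of $n$. Thus either $\dist(\hat x,S)>1$ or $\|\hat x\|\le3C$. In the second case $\ip{\hat x}{v_{2t+1}}\to0$, and \eqref{tail} gives the claim.
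\end{proof}

Independent copies of this pair turn the bound on depth into a bound on work.

\begin{theorem}\label{afflow}
Every randomized method with finite work that solves all affine problems has depth $\Omega(K)$ and work $\Omega(m+\min\{\sqrt m,r\}K)$.
\end{theorem}

\begin{proof}
Let the method have depth $D$ and work $A$. Take an integer $k$ with $1\le k\le\min\{m/2,r^2/144\}$ and set $\delta=3\sqrt k/r$. In $(\RR^n)^k$, impose an independent copy of the pair on each factor, and let the other $m-2k$ sets be the whole space. By Lemma \ref{pair}(i), it is likely that \eqref{EB} holds, and then $\dist(0,S)\le r$.

Starting from $0$, run the method $t$ times, each time from its previous output. With probability at least $(2/3)^t-o(1)$, the final error is at most $r\eps^t$. On the other hand, some factor receives at most $tA/k$ queries. Apply Lemma \ref{pair}(ii) to each factor, regarding the other factors as internal randomness and stopping if this number of queries is exceeded. It is then likely that the final error is at least $\frac12e^{-3\delta(2tA/k+1)}$. For large $n$ the two events intersect, so
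\[
r\eps^t\ge\tfrac12e^{-3\delta(2tA/k+1)}\qquad\text{for every }t.
\]
Letting $t\to\infty$ gives $A\ge\sqrt k\,r\ln(1/\eps)/18$, and we choose $k$ as large as allowed. The same argument with $k=1$, counting batches, gives $D\ge r\ln(1/\eps)/18$.

Finally, let one uniformly chosen set be $\{x:\ip x{v_0}=\xi\}$ with a uniform sign $\xi$, and let the others be $\RR^n$. From $x_0=0$, a method with at most $m/4$ queries succeeds with probability at most $\frac14+\frac34\cdot\frac12<\frac23$.
\end{proof}

\subsection{Convex sets}

Convex sets can hide from the random probes of S-SPM. In the next construction, each new piece of information has to be searched for among a constant fraction of the sets.

\begin{theorem}\label{convlow}
Let $m\ge4$. Every randomized method that solves all convex problems with a unique solution has work $\Omega(m\min\{K^{2/3},r^2,m\})$. The same bound holds for randomized span methods that solve all affine problems.
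\end{theorem}

\begin{proof}
Let $N\ge2$ be the largest even integer not exceeding $\min\{(K/16)^{2/3},r^2/64,m/2\}$. Put $T=\max\{2,4N/J\}$ and $q=1-1/T$, so that $4T\sqrt N\le r$. Take a uniformly random orthonormal system $v_1,\dots,v_N$ and define
\[
o_l=\sum_{j=1}^lq^jv_j\quad(0\le l\le N),\qquad s=o_N,\qquad x_0=o_0=0.
\]
Let $B_l$ be the closed ball with center $o_l$ and radius $\varrho_l=\|s-o_l\|/(8TN)$. The radii decrease strictly to $\varrho_N=0$. Choose distinct indices $i_0,\dots,i_{N-1}$ uniformly at random. Let $U_{i_j}$ be the convex hull of all the balls except $B_j$, and let every other $U_i$ be the convex hull of all the balls. Each set contains $s$.

\emph{The error bound.} Let $F_j$ be the convex hull of $\{o_l:l\ne j\}$, for $j<N$. For $x\in\RR^n$, write $e_0=0$, $e_j=\ip{s-x}{v_j}$ and $\gamma_0=\max_j\dist(x,F_j)$. The affine function $e_{j+1}-qe_j$ vanishes on $F_j$, so $|e_{j+1}-qe_j|\le\sqrt2\gamma_0$ and $|e_j|\le\sqrt2\,T\gamma_0$. The component of $x$ orthogonal to all the $v_j$ has norm at most $\gamma_0$. Hence
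\begin{equation}\label{facet}
\|x-s\|\le2T\sqrt N\,\gamma_0.
\end{equation}
The point $y=P_{U_{i_j}}(x)$ lies within $\sum_l\lambda_l\varrho_l$ of a convex combination $y_0=\sum_l\lambda_lo_l\in F_j$. The vectors $s-o_l$ have nonnegative inner products, so $\sum_l\lambda_l\|s-o_l\|\le\sqrt N\|s-y_0\|$. Therefore
\[
\|y-y_0\|\le\frac{\|s-y_0\|}{8T\sqrt N}\le\frac{\|s-y\|}{4T\sqrt N}\le\frac{\|s-x\|}{4T\sqrt N}.
\]
Thus $\gamma_0\le\gamma(x)+\|x-s\|/(4T\sqrt N)$, and \eqref{facet} gives $\|x-s\|\le4T\sqrt N\gamma(x)$. So $S=\{s\}$ and \eqref{EB} holds.

\emph{A simulated run.} Process the queries one at a time and maintain a level $\ell$, initially $0$, stopping if it reaches $N/2$. Given a query $(i,x)$, first raise $\ell$ by one if $i=i_\ell$. Then answer with the projection $y$ of $x$ onto the hull of those balls $B_l$, $l\le\ell$, that enter the definition of $U_i$. These always include $B_\ell$.

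Given the simulated history, $v_{\ell+1},\dots,v_N$ are uniformly distributed in the orthogonal complement of $v_1,\dots,v_\ell$. It is therefore likely that, at every query and for all $l>\ell$,
\[
\ip{x-y}{o_l-o_\ell}\le(\varrho_\ell-\varrho_l)\|x-y\|.
\]
This says that the maximum of $\ip{x-y}{\cdot}$ over $B_l$ is at most its maximum over $B_\ell$, which is at most $\ip{x-y}y$. Hence $y=P_{U_i}(x)$, and the simulated run agrees with the true one.

\emph{Counting.} When the simulated run enters level $\ell$, the index $i_\ell$ is uniform among at least $m/2$ possibilities. So this level is left within $m/20$ queries with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ fewer than $N/4$ levels are left so quickly. A method with work at most $mN/80$ then ends at a level $\ell<N/2$. Since $q\ge4^{-1/T}$,
\[
\frac{\|s-o_\ell\|}{\|s\|}\ge\frac{q^{N/2}}{\sqrt2}\ge2^{-J/4-1/2}\ge2^{1/4}\eps.
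\]
A successful output has norm at most $2\|s\|$. For such an output, the component along the unrevealed direction $s-o_\ell$ tends to $0$ in probability, whereas that of $s$ is $\|s-o_\ell\|$. So the method succeeds with probability at most $1/5+o(1)$.

\emph{Span methods.} Let $U_{i_j}$ instead be the hyperplane $\{e_{j+1}=qe_j\}$, and let the other sets be $\RR^n$. The proof of \eqref{facet} gives \eqref{EB}. At level $\ell$, all queries of a span method lie in $\spn(v_1,\dots,v_\ell)$, which is contained in $U_{i_j}$ for every $j>\ell$. The same counting applies, and $\dist(\hat x,S)\ge\|s-o_\ell\|$ while $\dist(0,S)=\|s\|$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

A method of depth $D$ and work $A$ runs in at most $D+A/p$ batches of size at most $p$. Since $J'=O(J\log r)$, the upper bounds follow from Proposition \ref{detup} for (a), Theorem \ref{affup} for (b), Theorem \ref{convup}(ii) for (c) and (e), and Theorem \ref{convup}(i) for (d). For affine $U_i$, all these methods move only along normals to the $U_i$, so $P_S(\hat x)=P_S(x_0)$.

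Conversely, $\mathcal R$ batches contain at most $p\mathcal R$ queries. Every class in the table contains the affine problems, so Theorem \ref{afflow} gives $\mathcal R=\Omega(K)$. It remains to show that the work is $\Omega(W)$. For $m<4$ we have $W=O(K)$, so assume $m\ge4$. Rows (a) and (b) follow from Proposition \ref{detlow} and Theorem \ref{afflow}. In rows (c)--(e) we have $K^{2/3}\le r^2$. If $m\ge K^{2/3}$, then $W\le2mK^{2/3}$ and Theorem \ref{convlow} applies. Otherwise $\sqrt m\le r$ and $W\le2\sqrt m\,K$, and Theorem \ref{afflow} applies.\qed

\section{Concluding Remarks}

In the worst case over all dimensions, a deterministic method loses only a constant factor by projecting onto all the sets at once, as P-CRM does. The best possible number of such rounds has order $r\log(1/\eps)$. Randomization reaches this number of rounds, up to logarithms, with fewer processors. For affine subspaces, about $m/K+\min\{\sqrt m,r\}$ processors are necessary and sufficient.

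These statements count projections only, and we report no numerical experiments. Each update of S-SPM takes $m\kappa$ inner products, so it saves time only when a projection costs much more than $\kappa$ inner products.

We have not removed the logarithmic factors or determined the complexity for convex sets when $J>r^2$. The factor $J^{1/3}$ in row (d) also remains open, because our proof of Lemma \ref{super} needs $P_S$ to be affine.

\end{document}
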